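\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RtoL}{\textup{RevtoL}\xspace}
\newcommand{\Swap}{\textup{Swap}\xspace}
\newcommand{\Guard}{\textup{Guard}\xspace}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\outd}{out}
\DeclareMathOperator{\ind}{in}

\begin{document}

\title{Online Interval Selection beyond the Simple Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Lavasani and Pankratov proved that the Revoke-to-the-Left algorithm has competitive ratio $2(1-1/\sqrt e)$ on a simple chain in the random order model. They asked about $k$-chains, in which an interval meets $k$ others on each side. We prove that the ratio on a $k$-chain is at least $1-(1+o(1))/\ln k$ as $k\to\infty$, so for large $k$ the algorithm is nearly optimal and overtakes greedy. This success does not extend to all inputs: its ratio is at most $1/2$ on arbitrary unit-length intervals, and is $0$ if two arbitrary lengths are allowed. We then give a different deterministic revoking algorithm with ratio at least $5/8$ on all sets of distinct unit-length intervals in random order, while $1/2$ is the best deterministic ratio in adversarial order. On the simple chain itself, we raise the best known random order ratio from $1-1/e^2\approx0.865$ to about $0.901$.
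\end{abstract}

\section{Introduction}

An instance of Online Interval Selection is a finite set of half-open intervals, revealed one at a time. The algorithm maintains a family of pairwise disjoint \emph{selected} intervals and wants the final family to be large. We allow \emph{revoking}: a new interval may be accepted at the price of discarding the selected intervals that it overlaps. Rejected and revoked intervals are lost for good. In the \emph{adversarial model} both the instance and its order are worst-case. In the \emph{random order model} the instance is worst-case and the order is uniformly random.

The \emph{competitive ratio} of an algorithm on a class of instances is the supremum of those $\rho$ for which some constant $b$ satisfies $\E[\ALG(I)]\ge\rho\cdot\OPT(I)-b$ throughout the class. Here $\ALG(I)$ is the final number of selected intervals, and $\OPT(I)$ is the largest number of disjoint intervals in $I$.

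Borodin and Karavasilis \cite{BK23} showed that for unit-length intervals the optimal deterministic ratio in the adversarial model is $1/2$. They also showed that a deterministic memoryless algorithm can exceed $1/2$ in random order only if it is one-directional, and they left that case open. Li, Lavasani and Pankratov \cite{LLP26} analyzed the one-directional algorithm Revoke-to-the-Left (\RtoL) on a \emph{simple chain}, where the intervals represent a path. Its random order ratio there is $2(1-1/\sqrt e)\approx0.787$, which is below the ratio $1-1/e^2\approx0.865$ of greedy without revoking. They proposed $k$-chains as the next case. The extension to all unit-length inputs is noted as open in \cite[footnote 1]{BK24}, and we know of no earlier online algorithm with a ratio above $1/2$ on that class. Alexandru et al.\ \cite{ADH26} obtain $0.7401$ in random order \emph{streams}, but a streaming algorithm may store overlapping intervals and choose among them at the end.

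We address both extensions. On a $k$-chain, \RtoL has ratio at least $1-(1+o(1))/\ln k$ as $k\to\infty$ (Theorem~\ref{thm:kchain}). Greedy on a $k$-chain is the random sequential packing of blocks of $k+1$ lattice sites, so its ratio tends to R\'enyi's parking constant $0.7475\ldots$ \cite{Mac62}. The ranking of the two algorithms found in \cite{LLP26} is therefore reversed for large $k$. On arbitrary unit-length inputs, however, the ratio of \RtoL is at most $1/2$, and with two arbitrary lengths it is $0$ (Theorem~\ref{thm:neg}). Thus neither \RtoL nor its mirror image provides the gain that \cite{BK23} left possible.

Other algorithms do gain from random order. On the simple chain, a local swapping rule has ratio about $0.901$ and beats both algorithms of \cite{LLP26} (Theorem~\ref{thm:swap}). On all sets of distinct unit-length intervals, a deterministic algorithm has ratio at least $5/8$ (Theorem~\ref{thm:guard}). This carries the separation between the two arrival models, proved in \cite{LLP26} for the simple chain, over to general unit-length inputs.

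The recurrences of \cite{LLP26} use the fact that deleting an interval disconnects a simple chain, which fails for $k\ge2$. We instead treat the selected intervals as particles, whose moves resemble those of Hammersley's process \cite{AD95}. We adapt the entropy production method of Guo, Papanicolaou and Varadhan \cite{GPV88}, adding a mutual information bound to account for each interval arriving only once. An inverse-logarithmic approach to close packing is familiar in physics from other deposition models, see e.g.\ \cite{TTV99}.

Several questions remain. Theorem~\ref{thm:kchain} determines the limit of the ratio, but we do not prove that the rate $1/\ln k$ is tight, and the bound says nothing for small $k$. We also do not know whether \RtoL attains $1/2$ on all unit-length inputs, and we do not claim that $5/8$ or $0.901$ is optimal.

\section{Revoke-to-the-Left on a $k$-chain}

\RtoL rejects a new interval if it overlaps a selected interval that finishes strictly earlier. Otherwise it accepts the new interval and revokes whatever overlaps it. A revoked interval contains the points just before the right endpoint of the new one. Hence at most one interval is revoked at a time, and the number of selected intervals never decreases.

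A \emph{$k$-chain} consists of unit-length intervals, numbered $1,\ldots,n$ from left to right, such that $i$ and $j$ overlap if and only if $|i-j|\le k$. The simple chain is the case $k=1$.

\begin{theorem}\label{thm:kchain}
For all sufficiently large $k$, the competitive ratio of \RtoL on $k$-chains in the random order model is at least
\[
1-\frac1{\ln k}-O\!\left(\frac{\ln\ln k}{\ln^2k}\right).
\]
\end{theorem}

Put $L=\OPT=\lceil n/(k+1)\rceil$ and $h=L\ln(k+2)$. The additive constant in the competitive ratio lets us assume $L\ge k$. Call $S\subseteq[n]$ \emph{feasible} if its intervals are disjoint. Any $k+1$ consecutive intervals contain at most one member of a feasible set, so there are at most $(k+2)^L=e^h$ feasible sets.

The \emph{gaps} of a feasible set $S=\{x_1<\cdots<x_r\}$ are $g_j=x_{j+1}-x_j-k-1\ge0$, for $1\le j<r$. Let $F(S)$ count the intervals that are disjoint from all members of $S$. Exactly $(g_j-k)^+$ of them lie between $x_j$ and $x_{j+1}$.

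A \emph{step} is a pair $(S,v)$ with $S$ feasible, $v\in[n]$ and $S\cap[v-k,v]=\emptyset$. Its \emph{result} $S^v$ is the set obtained when \RtoL accepts $v$ in state $S$. A step that revokes an interval is a \emph{slide}. A slide moves one $x_j$ to the left by at most $k$. Let $\outd(S)$ count the steps starting from $S$, and let $\ind(S)$ count those with result $S$. Counting slides and other steps separately gives, for $S\ne\emptyset$,
\begin{equation}\label{eq:deg}
\begin{split}
\outd(S)&=F(S)+\min(k,x_1-1)+\textstyle\sum_j\min(k,g_j),\\
\ind(S)&=|S|+\min(k,n-x_r)+\textstyle\sum_j\min(k,g_j).
\end{split}
\end{equation}
Hence $\outd(S)-\ind(S)\ge F(S)-L-k$. This also holds for $S=\emptyset$.

Generate the order by independent uniform arrival times $T_v\in[0,1]$. Let $S_t$ be the selected set at time $t$, and let $\mu_t$ be its distribution. The first proposition finds a time at which $\mu_t$ is almost unchanged by slides and few intervals are free.

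\begin{proposition}\label{prop:entropy}
There is $t\in(0,1/2)$ such that
\[
\sum_{\text{slides }(S,v)}\Big(\sqrt{\mu_t(S)}-\sqrt{\mu_t(S^v)}\Big)^2+2\,\E F(S_t)\le16h .
\]
\end{proposition}

\begin{proof}
For feasible $S$, the function $\mu_t(S)$ is a polynomial in $t$. It is positive on $(0,1)$, since the intervals that have arrived may be exactly those of $S$. So the entropy $H(t)=-\sum_S\mu_t(S)\ln\mu_t(S)$ is continuous on $[0,1]$ and differentiable on $(0,1)$. As $0\le H\le h$, the mean value theorem gives $t\in(0,1/2)$ with $H'(t)\le2h$. Fix this $t$.

Let $\mu_s^v$ be the distribution of $S_s$ given $T_v>s$. It is also the distribution of the state just before time $s$ given $T_v=s$. Summing the changes caused by the individual arrivals, we get for every function $\phi$ and every time $\tau$
\[
\E\phi(S_\tau)=\phi(\emptyset)+\int_0^\tau\sum_{\text{steps }(S,v)}\mu_s^v(S)\big(\phi(S^v)-\phi(S)\big)\,ds .
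\]
For a step $e=(S,v)$ write $a_e=\mu_t(S)$, $b_e=\mu_t(S^v)$ and $q_e=\mu_t^v(S)$. Since $H'(t)=-\sum_S\frac{d\mu_t(S)}{dt}\ln\mu_t(S)$, differentiating at $\tau=t$ with $\phi=-\ln\mu_t$ yields $H'(t)=\sum_eq_e\ln(a_e/b_e)$.

Let $d(x,y)=x\ln(x/y)-x+y$, with $d(0,y)=y$. The inequality $\ln u\le u-1$ at $u=\sqrt{y/x}$ shows that $d(x,y)\ge(\sqrt x-\sqrt y)^2$. In this notation,
\begin{equation}\label{eq:production}
H'(t)=\sum_ed(q_e,b_e)-\sum_ed(q_e,a_e)+\sum_e(a_e-b_e).
\end{equation}
The last sum is $\E[\outd(S_t)-\ind(S_t)]\ge\E F(S_t)-L-k$.

To bound the middle sum, let $\xi_v$ be the indicator of $T_v\le t$. The mutual information $I(S_t;\xi_v)$ is the average, over the two values of $\xi_v$, of the relative entropy of the conditional distribution of $S_t$ with respect to $\mu_t$. So it is at least $(1-t)D(\mu_t^v\|\mu_t)$. The $\xi_v$ are independent, which implies $\sum_vI(S_t;\xi_v)\le I(S_t;\xi_1,\ldots,\xi_n)\le H(t)$. Since $d\ge0$,
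\[
\sum_ed(q_e,a_e)\le\sum_v\sum_Sd\big(\mu_t^v(S),\mu_t(S)\big)=\sum_vD(\mu_t^v\|\mu_t)\le\frac{H(t)}{1-t}\le2h .
\]
Now \eqref{eq:production} gives $\sum_ed(q_e,b_e)+\E F(S_t)\le4h+L+k\le6h$. The proposition follows because $(\sqrt{a_e}-\sqrt{b_e})^2\le2d(q_e,a_e)+2d(q_e,b_e)$.
\end{proof}

We next study $m\ge2$ consecutive gaps with a fixed sum $M$. Let
\[
\Omega_M=\Big\{g\in\mathbb Z_{\ge0}^m:\sum_ig_i=M\Big\},\qquad\Phi(g)=\sum_i(g_i-k)^+,\qquad K=k+\lceil k/m\rceil .
\]
An unordered pair $\{g,g'\}\subseteq\Omega_M$ is a \emph{transfer} if $g'$ arises from $g$ by moving a positive amount from one coordinate to an adjacent one. The transfer is \emph{short} if the amount is at most $k$. For $f:\Omega_M\to\mathbb R_{\ge0}$ define
\[
\mathcal E(f)=\sum_{\text{short }\{g,g'\}}\big(f(g)-f(g')\big)^2+2\sum_gf(g)^2\Phi(g).
\]

\begin{lemma}\label{lem:block}
If $M\ge K$, then every $f:\Omega_M\to\mathbb R_{\ge0}$ satisfies
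\[
\Big(1-\frac KM\Big)^m\sum_gf(g)^2\le\frac{2m^3}k\,\mathcal E(f).
\]
\end{lemma}

\begin{proof}
A vector $g$ belongs to at most $2\Phi(g)$ transfers that are not short, and $(f(g)-f(g'))^2\le f(g)^2+f(g')^2$. So the sum of $(f(g)-f(g'))^2$ over \emph{all} transfers is at most $\mathcal E(f)$.

Let $N=M+m-1$. The map $g\mapsto\{g_1+\cdots+g_i+i:1\le i<m\}$ identifies $\Omega_M$ with the $(m-1)$-subsets of $[N]$. These are the vertices of the Johnson graph, in which two sets are adjacent if their union has $m$ elements. This graph is connected, and the smallest positive eigenvalue of its Laplacian is $N$ (see \cite{DS87}). Thus, if $\bar f$ is the average of $f$,
\[
V:=\sum_g\big(f(g)-\bar f\big)^2\le\frac1N\sum_{\text{edges }\{Y,Y'\}}\big(f(Y)-f(Y')\big)^2 .
\]
We compare edges with transfers along paths, in the manner of \cite{DSC93}. For an $m$-set $Z=\{z_1<\cdots<z_m\}$ put $Y_i=Z\setminus\{z_i\}$. The edges with union $Z$ are the $\binom m2$ pairs $\{Y_i,Y_j\}$, and each $\{Y_l,Y_{l+1}\}$ is a transfer. By Cauchy--Schwarz,
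\[
\big(f(Y_i)-f(Y_j)\big)^2\le m\sum_{l<m}\big(f(Y_l)-f(Y_{l+1})\big)^2 .
\]
Each transfer has only one union $Z$. Summing, and using $N\ge k$, we get $V\le m^3\mathcal E(f)/(2k)$.

Let $A=\{g\in\Omega_M:g_1\ge K\}$. Then
\[
\beta:=\frac{|A|}{|\Omega_M|}=\frac{\binom{N-K}{m-1}}{\binom N{m-1}}=\prod_{i=1}^{m-1}\Big(1-\frac K{M+i}\Big)\ge\Big(1-\frac KM\Big)^m .
\]
On $A$ we have $\Phi\ge k/m$, so $2\sum_{g\in A}f(g)^2\le m\mathcal E(f)/k$. Finally, $\bar f^2\le2f(g)^2+2(f(g)-\bar f)^2$ for each $g$, and so
\[
\beta\sum_gf(g)^2=\beta V+|A|\bar f^2\le3V+2\sum_{g\in A}f(g)^2\le\Big(\frac{3m^3}2+m\Big)\frac{\mathcal E(f)}k\le\frac{2m^3}k\,\mathcal E(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kchain}]
Let $m=\lceil\ln^2k\rceil$ and $\lambda=\ln k-11\ln\ln k$, with $k$ so large that $1\le\lambda\le m/2$. Take $t$ from Proposition~\ref{prop:entropy}. If $|S|>im$, the \emph{$i$th block} of $S$ is $(g_{(i-1)m+1},\ldots,g_{im})$. Fewer than $m$ gaps belong to no block. Call a block \emph{wide} if its sum $M$ is at least $mK/\lambda$, and let $W(S)$ count the wide blocks. Since $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$, a wide block has
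\[
(1-K/M)^m\ge(1-\lambda/m)^m\ge e^{-\lambda-1}.
\]

For each $i$, partition the feasible sets of size greater than $im$ into classes, by fixing the size and all $x_j$ other than those with $(i-1)m+1<j\le im$. The $i$th block identifies each class with some $\Omega_M$, on which we take $f=\sqrt{\mu_t}$. Every short transfer in the class corresponds to a slide of one of the unfixed $x_j$. No slide is obtained twice as $i$ and the class vary. Also, the values of $\Phi$ on the blocks of $S$ add up to at most $F(S)$. By Proposition~\ref{prop:entropy}, the sum of $\mathcal E(f)$ over all $i$ and all classes is therefore at most $16h$. Applying Lemma~\ref{lem:block} to the classes with a wide block gives
\[
\E W(S_t)\le e^{\lambda+1}\cdot\frac{2m^3}k\cdot16h=O\!\left(\frac L{\ln^4k}\right).
\]

For every $v\in[n]$, either $v\in[x_j,x_j+k]$ for some $j$, or $(S,v)$ is a step. There are at most $L/m$ blocks, so \eqref{eq:deg} yields
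\[
n\le(k+1)|S|+\outd(S)\le(k+1)|S|+F(S)+k+\frac{LK}\lambda+mk\big(W(S)+1\big).
\]
We have $n\ge(k+1)(L-1)$, $K\le(k+1)(1+1/m)$ and $\E F(S_t)\le8h$. Taking expectations at $S=S_t$ and dividing by $k+1$, we obtain
\[
\E|S_1|\ge\E|S_t|\ge\Big(1-\frac1\lambda-O\Big(\frac1{\ln^2k}\Big)\Big)L-m-2 .
\]
It remains to note that $1/\lambda=1/\ln k+O(\ln\ln k/\ln^2k)$.
\end{proof}

\section{Revoke-to-the-Left on general inputs}

On a $k$-chain, slides collect small gaps into usable ones. On other inputs the same slides can erase almost every optimal interval that the algorithm accepts.

\begin{theorem}\label{thm:neg}
In the random order model, the competitive ratio of \RtoL on unit-length inputs is at most $1/2$. For every integer $\ell\ge2$, its ratio on inputs with the two lengths $3/4$ and $\ell-1/2$ is at most $1/\ell$.
\end{theorem}

Fix $\ell\ge2$. Define \emph{light} and \emph{heavy types} by
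\[
O_i=[i,\,i+3/4)\quad(1\le i\le n),\qquad H_i=[i,\,i+\ell-1/2)\quad(1\le i\le n-\ell+1),
\]
respectively. We say that $O_i$ covers \emph{cell} $i$ and that $H_i$ covers cells $i,\ldots,i+\ell-1$. Two types overlap exactly when they share a cell. They finish in the order of their last cells, with ties won by the heavy type.

The instance contains each $O_i$ once, and $M^i$ copies of $H_i$ for a large integer $M$. We make the copies distinct by translations too small to affect the overlaps or the finishing order of different types. Clearly $\OPT=n$.

A type is \emph{open} if it is not selected and overlaps no selected type that finishes earlier. An arrival changes the set of selected types if and only if its type is open. With the types listed by finishing time, every change increases the indicator vector of this set lexicographically, so there are at most $4^n$ changes.

The \emph{ideal run} feeds \RtoL as follows. If some heavy type is open, it presents the rightmost open heavy type. If none is, it presents a uniformly random light interval not presented before, or stops if there is none.

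\begin{lemma}\label{lem:limit}
For fixed $n$ and $M\to\infty$, the expected final size of the solution in random order tends to that in the ideal run.
\end{lemma}

\begin{proof}
Generate the order by independent exponential arrival times of mean $1$. Call an arrival \emph{relevant} if it is light or of an open type. A \emph{checkpoint} is time $0$ or the time of a relevant arrival. There are at most $Q=4^n+n+1$ checkpoints. Fix $T>1$. With probability at least $1-ne^{1-T}-o(1)$, all light intervals arrive before $T-1$, and for every $i$ at least $e^{-T}M^i/2$ copies of $H_i$ arrive after $T$.

Consider a checkpoint at which at least that many copies of each heavy type are still to come, and after which $H_i$ is the rightmost open heavy type. Apart from the copies of $H_i$, there are at most $2nM^{i-1}$ candidates for the next relevant arrival. By memorylessness, with conditional probability $1-o(1)$ that arrival is a copy of $H_i$ and occurs within time $1/Q$. Take a union bound over the checkpoints.

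If none of these events fails, then by induction each checkpoint is reached from time $0$ or from a light arrival by fewer than $Q$ such waits, and so precedes $T$. The relevant arrivals are then those of the ideal run with the same order of light intervals. That order is uniform, and both solution sizes are at most $n$. Let $M\to\infty$ and then $T\to\infty$.
\end{proof}

\begin{proposition}\label{prop:ideal}
For fixed $\ell$, the ideal run ends with at most $n/\ell+o(n)$ selected intervals in expectation.
\end{proposition}

\begin{proof}
Call an acceptance an \emph{inner insertion} if it revokes nothing and some selected interval lies to its right. Only light intervals cause inner insertions. Indeed, suppose that $H_c$ overlaps no selected interval and that one lies to its right. Then the type $H_{c+1}$ exists. The only selected type it can overlap is $O_{c+\ell}$ or $H_{c+\ell}$, and both finish later. So $H_{c+1}$ is open, and $H_c$ is not presented.

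At any moment, let $B$ be the number of inner insertions so far. Let $\Lambda(x)$ be the largest length of a sequence $i_1<i_2<\cdots$ of indices at most $x$ such that $O_{i_1},O_{i_2},\ldots$ have been presented in this order. Let $e_1<\cdots<e_r$ be the last cells of the selected intervals, let $e_0=0$, and put $D_j=\ell j-e_j$. We claim that
\begin{equation}\label{eq:invariant}
D_j\le\ell\big(\Lambda(e_j)+B\big)\qquad(0\le j\le r).
\end{equation}
Suppose that a new interval becomes the $j$th selected one. The intervals to its left keep their indices. So do the surviving intervals to its right, unless the acceptance is an inner insertion, in which case their indices and $B$ all grow by one. If the new interval is heavy, then $e_j\ge e_{j-1}+\ell$ and $D_j\le D_{j-1}$. If it is light, then $D_j\le D_{j-1}+\ell$ and $\Lambda(e_j)\ge\Lambda(e_{j-1})+1$. This proves \eqref{eq:invariant} by induction.

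Let $\Lambda^*$ be the final value of $\Lambda(n)$, the length of a longest increasing subsequence of a random permutation. The usual bound $\Pr[\Lambda^*\ge x]\le\binom nx/x!\le(e^2n/x^2)^x$ gives $\E\Lambda^*=O(\sqrt n)$. By \eqref{eq:invariant}, the final size is
\[
r=(e_r+D_r)/\ell\le n/\ell+\Lambda^*+B .
\]
It remains to show that the final value of $B$ has expectation $o(n)$.

Just before a light interval is presented, no heavy type is open. At such a moment a selected $H_c$ is not directly preceded by an uncovered cell, since $H_{c-1}$ would be open. A selected $O_c$ is directly preceded by at most $\ell-2$ uncovered cells, since otherwise $H_{c-\ell+1}$ would be open. Hence $D_j=D_{j-1}$ if the $j$th interval is heavy, and $D_j\ge D_{j-1}+1$ if it is light. So at most $D_r$ light intervals are selected, and at most $\ell D_r\le\ell^2(\Lambda^*+B)$ cells to the left of $e_r$ are uncovered. An inner insertion must use one of these cells.

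Let $B_p$ be the value of $B$ after $p$ light intervals. The next one is uniform among $n-p$ candidates, so
\[
\E B_{p+1}\le\E B_p+\frac{\ell^2}{n-p}\big(\E\Lambda^*+\E B_p\big).
\]
For fixed $\delta\in(0,1)$ and $p\le(1-\delta)n$, iteration gives $\E\Lambda^*+\E B_p\le e^{\ell^2/\delta}\,\E\Lambda^*$. Therefore $\E B_n\le e^{\ell^2/\delta}O(\sqrt n)+\delta n+1$. As $\delta$ is arbitrary, $\E B_n=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
By Lemma~\ref{lem:limit} and Proposition~\ref{prop:ideal}, a large enough $M=M(n)$ gives $\E[\ALG]\le n/\ell+o(n)$ while $\OPT=n$. This proves the second statement.

For $\ell=2$, the types finish in the order $O_1,H_1,O_2,H_2,\ldots$, and the overlapping pairs are $\{O_i,H_i\}$, $\{H_i,O_{i+1}\}$ and $\{H_i,H_{i+1}\}$. Put $\eta=1/(10n)$. The same order and overlaps are realized by unit-length intervals if $O_i$ starts at $(1+\eta)i$ and $H_i$ starts at $(1-\eta)i+1/2$. \RtoL uses only overlaps and finishing order, so the first statement follows.
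\end{proof}

\section{Better algorithms in the random order model}

We begin with the simple chain. The algorithm \Swap accepts a new interval $v$ if it overlaps no selected interval. If $v$ overlaps exactly one selected interval $u$, it revokes $u$ and accepts $v$ provided that

(i) $v$ overlaps an earlier arrival other than $u$, and

(ii) $u$ overlaps no other interval that arrived before $v$.

\noindent In all other cases $v$ is rejected. A swap keeps the size of the solution and frees the far side of $u$. Rules that depend on the paths joined by a new arrival were used for preemptive matching in adversarial order in \cite{CTV15}. Our analysis follows the continuous-time treatment of greedy, as in \cite{Ger15}.

\begin{theorem}\label{thm:swap}
Let $z(t)=e^{-t+t^2/2}\big(1+\int_0^te^{s-s^2/2}\,ds\big)-t$. On the simple chain in the random order model, \Swap has competitive ratio $2\int_0^1z(t)^2\,dt\approx0.901$, which is strictly greater than $1-1/e^2$.
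\end{theorem}

\begin{proof}
Use independent uniform arrival times in $[0,1]$. Let $z_j(t)$ be the probability that the last interval of a simple chain of $j$ intervals is not selected at time $t$, and let $z_0=1$. Until an interval $v$ arrives, the two sides of $v$ evolve as independent chains. The solution grows at this arrival exactly when no neighbor of $v$ is selected, and it never shrinks. Since \Swap is invariant under reflection,
\begin{equation}\label{eq:swap}
\E[\ALG]=\sum_{v=1}^n\int_0^1z_{v-1}(t)\,z_{n-v}(t)\,dt .
\end{equation}

Let $j\ge3$. The last interval $j$ cannot satisfy (i), so it is accepted exactly when $j-1$ is not selected on its arrival. It is revoked exactly when $j-1$ arrives after both $j$ and $j-2$ and finds $j-2$ unselected. Given that $j-1$ arrives at time $t$, this has probability $t\,(z_{j-2}(t)-(1-t))$. Therefore
\[
z_j'=-z_{j-1}+t\,(z_{j-2}-1+t),\qquad z_j(0)=1 .
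\]
Differentiation shows that $z'=-z+t(z-1+t)$ and $z(0)=1$. Thus $\varepsilon_j=|z_j-z|$ satisfies $\varepsilon_j(t)\le\int_0^t(\varepsilon_{j-1}+\varepsilon_{j-2})$. With $C=1+\max_{[0,1]}|z|$, induction on $r$ gives $\varepsilon_j(t)\le C(2t)^r/r!$ for $j\ge2r+1$. These errors are summable, so \eqref{eq:swap} equals $n\int_0^1z^2+O(1)$, while $\OPT=\lceil n/2\rceil$. The decimal value comes from numerical integration.

Finally, $z_j(t)\ge1-t$, so $z(t)\ge1-t$ and $(e^tz)'=te^t(z-1+t)\ge0$. Hence $z(t)\ge e^{-t}>1-t$ for $t>0$, and the same identity now gives $z(t)>e^{-t}$. The ratio thus exceeds $2\int_0^1e^{-2t}dt=1-1/e^2$.
\end{proof}

We now drop all assumptions on how the intervals overlap.

\begin{theorem}\label{thm:guard}
In the random order model, a revoking algorithm with three random bits achieves $\E[\ALG]\ge\frac58\OPT$ on every unit-length input, even with repeated intervals. A deterministic revoking algorithm achieves $\E[\ALG]\ge\frac58(\OPT-6)$ on every set of distinct unit-length intervals.
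\end{theorem}

For $c\in\mathbb Z$, \emph{class} $c$ consists of the input intervals that start in $[c,c+1)$. Intervals of the same class overlap. Intervals whose classes differ by at least two are disjoint. A random choice among such slots is used in \cite{FPZ14}, and keeping the extreme intervals of a window comes from streaming algorithms \cite{EHR16,CP17}. What we add is a rule for the space between the two extremes, and its analysis.

The algorithm \Guard draws $\theta\in\{0,1,2,3\}$ and a \emph{default direction}, left or right, uniformly and independently. Each class $c\equiv\theta\pmod4$ is a \emph{middle} class, and classes $c-1$ and $c+1$ are its left and right \emph{guards}. Intervals of the remaining classes are rejected.

A left guard always holds the leftmost interval of its class seen so far, and a right guard holds the rightmost. To do so they revoke whatever is in the way. Different guards never conflict. A guard is \emph{occupied} once an interval of its class has arrived.

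A new interval $v$ of a middle class is rejected if it overlaps an interval held by a guard. Otherwise it is accepted if its class holds nothing. If its class holds $u$, then such a $v$ replaces $u$ in the following cases, and is rejected in all others:

(i) only the left guard is occupied, and $v$ starts to the left of $u$;

(ii) only the right guard is occupied, and $v$ starts to the right of $u$;

(iii) neither guard is occupied, and $v$ lies in the default direction from $u$.

\noindent An occupied guard only moves away from its middle class. So only the \emph{first} arrival in a guard can revoke the interval of the middle class.

Fix an optimal solution. Class $c$ is \emph{full} if it contains an optimal interval, which we denote by $O_c$. It is \emph{spare} if it is nonempty but not full. For a full class $d$, call one of its intervals \emph{good for $d+1$} if it starts no later than $O_d$, and \emph{good for $d-1$} if it starts no earlier. If $c$ is full, an interval that is good for $c$ is disjoint from $O_c$. For $c=d\pm1$, we say that $d$ is
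\begin{itemize}
\item \emph{easy} for $c$ if all its intervals are good for $c$;
\item \emph{medium} for $c$ if it is not easy and has at least two such intervals;
\item \emph{hard} for $c$ otherwise.
\end{itemize}
Set $w(d,c)=1/6$, $1/4$, $1/3$ in these three cases, and set $w(d,c)=1/6$ if $d$ is empty. If $d$ is hard for one neighbor, then $O_d$ is its extreme interval on the far side, so $d$ is easy for the other neighbor. Hence every full class $d$ satisfies
\begin{equation}\label{eq:budget}
w(d,d-1)+w(d,d+1)\le1/2 .
\end{equation}

For a full class $c$, let $f_c$ be the probability that it holds no interval at the end, given that it is a middle class.

\begin{lemma}\label{lem:fail}
If $c$ is full and neither neighbor is spare, then $f_c\le w(c-1,c)+w(c+1,c)$.
\end{lemma}

\begin{proof}
Below, ``good'' means good for $c$. Call a guard of $c$ \emph{ready} if it is empty, or easy, or one of its good intervals arrives before $O_c$. We claim that $c$ ends with an interval if both guards are ready and at least one is occupied when $O_c$ arrives.

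At that moment the guards hold only good intervals, so class $c$ holds an interval once $O_c$ has been processed. If both guards are occupied, this interval stays. Suppose that only the left guard is occupied. By (i), until the right guard becomes occupied, class $c$ holds an interval that starts no later than $O_c$. The right guard is ready but was unoccupied, so it is empty or easy. Its first arrival, if any, lies entirely to the right of $O_c$ and revokes nothing. The other case is symmetric, and the claim follows.

We now verify the bounds in Table~\ref{tab:fail}. Each entry is at most the sum of the two weights.

\begin{table}[ht!]
\centering
\caption{Upper bounds on $f_c$ by the kinds of the two guards. Weights are in parentheses.}\label{tab:fail}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & empty $(1/6)$ & easy $(1/6)$ & medium $(1/4)$ & hard $(1/3)$\\
\hline
empty $(1/6)$ & $0$ & $1/4$ & $1/3$ & $1/2$\\
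easy $(1/6)$ & $1/4$ & $1/3$ & $1/3$ & $1/2$\\
medium $(1/4)$ & $1/3$ & $1/3$ & $7/15$ & $7/12$\\
hard $(1/3)$ & $1/2$ & $1/2$ & $7/12$ & $2/3$\\
\hline
\end{tabular}
\end{table}

Mark two good intervals in a medium guard, and one in a hard guard. Suppose that the guards have $a\ge1$ and $b\ge1$ marks. By the claim, failure requires $O_c$ to precede all marked intervals of some guard. This has probability $\frac1{a+1}+\frac1{b+1}-\frac1{a+b+1}$, which is $7/15$, $7/12$ or $2/3$. If one guard has $a\ge1$ marks and the other is empty or easy, the same reasoning gives $\frac1{a+1}$.

If both guards are easy, failure requires $O_c$ to precede both $O_{c-1}$ and $O_{c+1}$, which has probability $1/3$. If both are empty, failure is impossible.

Up to symmetry, the remaining case is an empty left guard and an easy right guard. Failure requires the right guard to be unoccupied when $O_c$ arrives, which has probability at most $1/2$. If this happens and the default direction is left, then by (iii) class $c$ holds an interval starting no later than $O_c$ until the first arrival in the right guard. That arrival revokes nothing. So $f_c\le1/4$.
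\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guard}]
There are $\OPT$ full classes. Let $s$ be the number of spare classes. At most $2s$ full classes have a spare neighbor, and for them we use $f_c\le1$. For the other full classes we use Lemma~\ref{lem:fail}. Whenever a neighbor $d$ of $c$ is empty, we replace the term $w(d,c)=1/6$ by $w(c,d)\ge1/6$. After this, every term has a full class as its first argument, and no ordered pair occurs twice. By \eqref{eq:budget},
\[
\sum_{c\text{ full}}f_c\le\frac{\OPT}2+2s .
\]
A nonempty class is a guard with probability $1/2$, and then it ends with an interval. A class is a middle class with probability $1/4$. Therefore
\[
\E[\ALG]\ge\frac{\OPT+s}2+\frac14\sum_{c\text{ full}}(1-f_c)\ge\frac{\OPT+s}2+\frac{\OPT}8-\frac s2=\frac58\,\OPT .
\]

For distinct intervals we obtain the bits as Borodin, Karavasilis and Zhang do \cite[Theorem~2]{BKZ25}. Reject the first six arrivals, split them into three consecutive pairs, and record which interval of each pair starts earlier. Given the set of these six intervals, their order and the order of the rest are uniform and independent. So the three bits are uniform and independent of the remaining sequence. Run \Guard with these bits on that sequence, whose optimum is at least $\OPT-6$.
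\end{proof}

\end{document}
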